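# A Short Proof of the Asymptotic Optimality of the OCBA-m Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Chen, He, and Fu that the OCBA-m allocation asymptotically maximizes their approximate probability of correctly selecting the top *m* of *k* designs. As in their setting, the posteriors are independent and normal, the sample means and the positive finite variances are held fixed, sample sizes are continuous, and a threshold strictly separates the selected sample means from the rest. We prove the theorem with one chain of three inequalities, without Lagrange multipliers or large deviations. The chain holds at every budget. It shows that the approximate error probability of OCBA-m is at most *k* times the smallest possible, and that the global maximizer differs from OCBA-m by a number of replications bounded independently of the budget.

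## 1. Introduction

We consider how to divide *T* simulation replications among *k* designs when the aim is to identify the *m* designs with the smallest means. Within the optimal computing budget allocation (OCBA) framework of Chen et al. (2000), Chen, He, and Fu, hereafter CHF, replace the probability of correct selection by a lower bound that compares each design with a threshold *c*. Their Theorem 1 states that one rule is asymptotically a locally optimal solution of the resulting problem. The rule, OCBA-m, samples each design in proportion to its variance divided by its squared distance from *c*. Their derivation forms the Karush-Kuhn-Tucker (KKT) conditions, treats three kinds of pairs of designs, and passes to a logarithmic limit.

The shortest alternative we know uses large deviations. Glynn and Juneja (2004) rank allocations by the exponential decay rate of the error probability, and Szechtman and Yücesan (2008) apply this criterion to feasibility determination. For normal output and a single threshold, that approach gives the OCBA-m ratios. The same ratios arise for thresholding bandits. Locatelli, Gutzeit, and Carpentier (2016) observe that a nearly optimal static strategy equalizes the products of sample size and squared gap. Tao et al. (2019) and Ouhamma et al. (2021) optimize a sum of exponential error bounds at a finite budget. For other allocation rules for the top-*m* problem, see Gao and Chen (2015) and Zhang et al. (2023).

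The observation behind this paper is that the error probabilities never have to be estimated. Under OCBA-m, all *k* factors of the objective are the *same number*. Any other allocation gives some design fewer replications, and that design's factor alone bounds the whole product. This proves near-optimality of the value, and one change of variable then locates the maximizer.

The ingredients are not new. Singling out a design that receives no more than its share is a standard step in bandit lower bounds, including that of Locatelli, Gutzeit, and Carpentier (2016). The change of variable is the classical proof that Mills' ratio decreases. Our contribution is to apply these directly to the exact objective, which shortens the proof and gives global, finite-budget conclusions.

Section 2 sets up the problem. Section 3 gives the proof, which is complete by the end of Section 3.2, and then examines the hypothesis on *c* and the meaning of asymptotic optimality. Section 4 compares the argument with earlier ones, and Section 5 concludes.

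## 2. Problem Statement

We use the following notation:

- $T$ = simulation budget,
- $k$ = number of designs, of which $m$ are to be selected, $1\le m<k$,
- $N_i$ = number of replications given to design $i$,
- $\bar J_i$ = sample mean of design $i$,
- $\sigma_i^2$ = variance of design $i$, with $0<\sigma_i^2<\infty$,
- $S_m$ = indices of the $m$ smallest sample means,
- $\delta_i=\bar J_i-c$, for a constant $c$,
- $w_i=\sigma_i^2/\delta_i^2$ and $W=w_1+\cdots+w_k$,
- $\Phi$ = standard normal distribution function, and $Q=1-\Phi$.

In the Bayesian model of CHF, the unknown means are represented by independent variables $\tilde J_i\sim \mathrm N(\bar J_i,\sigma_i^2/N_i)$. The selection is correct if $\tilde J_i\le \tilde J_j$ for all $i\in S_m$ and $j\notin S_m$. As in their analysis, $\bar J_i$, $\sigma_i$, and $c$ are held fixed while the allocation varies, and the $N_i$ are continuous. We call $N=(N_1,\ldots,N_k)$ *feasible* if all $N_i\ge0$ and $\sum_i N_i=T$.

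The threshold separates the two groups:

$$\max_{i\in S_m}\bar J_i<c<\min_{j\notin S_m}\bar J_j. \tag{1}$$

CHF do not repeat this condition in their theorem, but their derivation needs $\delta_i$ to have opposite signs on the two groups, and they choose $c$ to be the midpoint of this interval. Section 3.3 shows that the condition is necessary.

## 3. Asymptotic Optimality of the Allocation

### 3.1 The Approximate Probability of Correct Selection

The selection is certainly correct if every $\tilde J_i$ falls on its own side of $c$. By independence and (1), this event has probability

$$APCSm(N)=\prod_{i\in S_m}P\{\tilde J_i\le c\}\prod_{i\notin S_m}P\{\tilde J_i\ge c\}=\prod_{i=1}^k\Phi\big(\sqrt{N_i/w_i}\big).$$

The last expression also defines $APCSm$, by continuity, when some $N_i=0$. Problem (5) of CHF is

$$\max\{APCSm(N): N\text{ feasible}\}. \tag{2}$$

A maximizer exists because the objective is continuous and the feasible set is compact. Their allocation (12) prescribes $N_i/N_j=w_i/w_j$, that is,

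$$N_i^*=\alpha_i^*T,\qquad \alpha_i^*=w_i/W. \tag{3}$$

### 3.2 Proof of Optimality

For a feasible $N$, write

$$\varepsilon(N)=1-APCSm(N),\qquad z_i=\sqrt{N_i/w_i},\qquad z=\sqrt{T/W}.$$

Under $N^*$ every $z_i$ equals $z$, so $\varepsilon(N^*)=1-(1-Q(z))^k\le kQ(z)$. Also, substituting $u=x+s$ in $Q(x)=(2\pi)^{-1/2}\int_x^\infty e^{-u^2/2}\,du$ shows that

$$e^{x^2/2}Q(x)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-xs-s^2/2}\,ds\quad\text{is decreasing in }x. \tag{4}$$

Take any $i$ with $N_i\le N_i^*$. There is at least one, since $N$ and $N^*$ have the same total. Then $z_i\le z$ and $z^2-z_i^2=(N_i^*-N_i)/w_i$. A product of probabilities is at most each of its factors, so with (4) we obtain

$$\boxed{\;\varepsilon(N)\;\ge\;Q(z_i)\;\ge\;e^{(N_i^*-N_i)/(2w_i)}\,Q(z)\;\ge\;e^{(N_i^*-N_i)/(2w_i)}\,\frac{\varepsilon(N^*)}{k}\;} \tag{5}$$

The exponential is at least 1, so $\varepsilon(N^*)\le k\,\varepsilon(N)$.

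If moreover $\varepsilon(N)\le\varepsilon(N^*)$, then (5) forces $N_i^*-N_i\le 2w_i\log k$ for every such $i$. These shortfalls total at most $2W\log k$, and the surpluses of the other designs have the same total. We have proved the following.

**Theorem 1.** *Suppose that the variances are positive and finite and that $c$ satisfies (1). For every $T>0$:*

*(i) Every feasible $N$ satisfies*

$$1-APCSm(N^*)\le k\,\big(1-APCSm(N)\big).$$

*(ii) Every feasible $N$ with $APCSm(N)\ge APCSm(N^*)$, and in particular every global maximizer of (2), satisfies*

$$\sum_{i=1}^k\left|\frac{N_i}{T}-\alpha_i^*\right|\le\frac{4W\log k}{T}.$$

*Thus, with the sample means, variances, and $c$ fixed, the optimal proportions for (2) converge to $\alpha^*$ as $T\to\infty$. In this sense (3) is asymptotically a globally, and hence locally, optimal solution of (2).*

The other usual meanings of asymptotic optimality can be read off directly. Since $APCSm(N^*)=\Phi(z)^k\to1$, the ratio of this value to the maximum tends to 1. By (i), $\varepsilon(N^*)$ decays at the same exponential rate as $\min_N\varepsilon(N)$. By (ii), any fixed proportions $\alpha\ne\alpha^*$ are strictly worse than $\alpha^*$ once $T>4W\log k\big/\sum_i|\alpha_i-\alpha_i^*|$.

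### 3.3 Admissible Values of *c*

Theorem 1 covers every constant $c$ for which the asymptotic claim is true. If $c$ equals a sample mean, then (3) is undefined. Otherwise, if (1) fails, at least one design lies on the wrong side of $c$ and at least one lies on the correct side. A wrong-side design contributes the factor $\Phi(-\sqrt{N_i/w_i})$, so $APCSm(N^*)\to0$. In contrast, giving one replication to each wrong-side design and dividing the rest equally among the others yields a positive limit.

Local optimality fails too. Moving replications from a wrong-side design to a correct-side design strictly increases the objective. Every local maximizer therefore gives the wrong-side designs nothing, whereas (3) gives each of them a fixed positive share.

### 3.4 Local Optima and Sharpness

The following remarks, which assume (1), are not needed for the proof. They connect Theorem 1 with the KKT formulation and show that two natural strengthenings are false. Let $t=T/W$ and $f(x)=\Phi(\sqrt x)$, so that $f'(x)=e^{-x/2}/\sqrt{8\pi x}$ for $x>0$.

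*There are no other local optima.* Since $f'$ is strictly decreasing, $f$ is strictly concave on $[0,\infty)$. Hence $\log APCSm(N)=\sum_i\log f(N_i/w_i)$ is strictly concave. Problem (2) thus has exactly one local maximizer, the global one located in part (ii).

*The KKT conditions hold asymptotically, but generally not exactly.* At $N^*$,

$$\frac{\partial APCSm}{\partial N_i}=\frac{f(t)^{k-1}f'(t)}{w_i}.$$

After taking logarithms and dividing by $T$, these derivatives differ from one another by $O(1/T)$. This is the asymptotic condition that CHF use. The derivatives coincide, so that $N^*$ is exactly optimal, if and only if all $w_i$ are equal.

*The factor $k$ in (i) cannot be reduced.* Let $h=-\sum_j\alpha_j^*\log\alpha_j^*$ and

$$N_i=N_i^*-2w_i(\log\alpha_i^*+h).$$

This logarithmic correction has the form of the oracle allocation in Ouhamma et al. (2021). The corrections sum to zero, so $N$ is feasible for large $T$. For fixed $u$, l'Hôpital's rule gives $Q(\sqrt{t+u})/Q(\sqrt t)\to e^{-u/2}$ as $t\to\infty$. Hence $Q(z_i)/Q(z)\to\alpha_i^*e^h$. All these tails tend to zero, so $\varepsilon(N)\sim\sum_iQ(z_i)$ and $\varepsilon(N^*)\sim kQ(z)$. Therefore

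$$\varepsilon(N^*)/\varepsilon(N)\to ke^{-h}.$$

This limit exceeds 1 unless all $w_i$ are equal, and it approaches $k$ as $\alpha_1^*\to1$. In particular, asymptotic optimality cannot in general mean that the ratio of the errors tends to 1.

## 4. Comparison with Other Proofs

**KKT conditions (Chen, He, and Fu).** This route differentiates the product, equates derivatives in three cases, and discards lower-order terms. It arrives at a limiting form of the first-order conditions. Inequality (5) needs no derivatives or cases, and it compares $N^*$ with every feasible allocation.

**Large deviations (Glynn and Juneja 2004; Szechtman and Yücesan 2008).** Applied to (2), this route has three steps:

1. Show that $T^{-1}\log Q(\sqrt{\alpha_iT/w_i})\to-\alpha_i/(2w_i)$, using Cramér's theorem or matching upper and lower bounds on the normal tail.
2. Show that the slowest of these rates governs $\varepsilon(\alpha T)$.
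3. Maximize $\min_i\alpha_i/(2w_i)$ over $\alpha$.

This ranks fixed proportions by their decay rates. Locating the maximizers of (2) takes a further argument, because their proportions vary with $T$.

Our proof keeps the elementary comparisons behind steps 2 and 3 and removes step 1, which is the analytic part. Part (i) needs only that $Q$ decreases:

$$\varepsilon(N)\ge Q(z_i)\ge Q(z)\ge\varepsilon(N^*)/k.$$

Part (ii) needs only the substitution (4) in addition. No limit is taken until the explicit bound $4W\log k/T$ is in hand. The large deviations method does cover non-normal output, which we do not treat.

**Exponential surrogates (Tao et al. 2019; Ouhamma et al. 2021).** The oracle in this work minimizes a sum of exponential upper bounds on the error probabilities. Transferring its optimality to (2) would again require a lower bound on the normal tail, whereas (5) concerns $APCSm$ itself.

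## 5. Conclusions

With positive finite variances and a separating threshold, the asymptotic optimality of OCBA-m follows from the single chain (5). At every budget, the rule is within a factor $k$ of the smallest approximate error and within a total of $4W\log k$ replications of the global maximizer.

Like the original theorem, these results concern the static problem for $APCSm$. They do not assert optimality for the exact probability of correct selection or for the sequential procedure that re-estimates the parameters. Wu and Zhou (2018) and Li and Wan (2026) show, for selecting the single best design, that static guarantees need not carry over to such procedures.

## References

1. Chen, C. H., D. He, and M. Fu, "Efficient Simulation Budget Allocation for Selecting an Optimal Subset," manuscript. Published, with L. H. Lee, in *INFORMS Journal on Computing* 20(4), 579–595, 2008. Theorem and equation numbers refer to the manuscript.
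2. Chen, C. H., J. Lin, E. Yücesan, and S. E. Chick, "Simulation Budget Allocation for Further Enhancing the Efficiency of Ordinal Optimization," *Discrete Event Dynamic Systems* 10, 251–270, 2000.
3. Gao, S. and W. Chen, "A Note on the Subset Selection for Simulation Optimization," *Proceedings of the Winter Simulation Conference*, 2015.
4. Glynn, P. and S. Juneja, "A Large Deviations Perspective on Ordinal Optimization," *Proceedings of the Winter Simulation Conference*, 2004.
5. Li, Z. and Y. Wan, "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations," arXiv:2611.41669, 2026.
6. Locatelli, A., M. Gutzeit, and A. Carpentier, "An Optimal Algorithm for the Thresholding Bandit Problem," *Proceedings of the International Conference on Machine Learning*, 2016.
7. Ouhamma, R., R. Degenne, P. Gaillard, and V. Perchet, "Online Sign Identification: Minimization of the Number of Errors in Thresholding Bandits," *Advances in Neural Information Processing Systems*, 2021.
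8. Szechtman, R. and E. Yücesan, "A New Perspective on Feasibility Determination," *Proceedings of the Winter Simulation Conference*, 273–280, 2008.
9. Tao, C., S. Blanco, J. Peng, and Y. Zhou, "Thresholding Bandit with Optimal Aggregate Regret," arXiv:1905.11046, 2019.
10. Wu, D. and E. Zhou, "Analyzing and Provably Improving Fixed Budget Ranking and Selection Algorithms," arXiv:1811.12183, 2018.
11. Zhang, G., Y. Peng, J. Zhang, and E. Zhou, "Asymptotically Optimal Sampling Policy for Selecting Top-m Alternatives," *INFORMS Journal on Computing*, 2023.
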